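\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\wid}{\mathsf{W}}
\newcommand{\wI}{\hat w_{\mathrm{ideal}}}
\newcommand{\defeq}{\coloneqq}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Generalization Performance of Overfitted Meta-Learning\\ under an Arbitrary Convex Implicit Bias}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
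When a meta-learner has more parameters than validation samples, its meta loss has many zeros, and the optimizer selects one of them. Ju, Liang and Shroff (2023) bounded the model error of the min $\ell_2$-norm solution of one-step model-agnostic meta-learning (MAML) in a linear model with Gaussian features. Their theorem is one-sided, and it is informative only when the dimension and the training sample size of each task are at least of order $N^5$, where $N$ is the total number of validation samples. In the same model, we characterize the model error from both sides, at finite sample size, for the solution that minimizes an \emph{arbitrary} convex potential. The result allows every inner step size, a single training sample per task, and a dimension just above $N$. It extends to multi-step and proximal inner loops. The main step couples the MAML constraints, in operator norm, with those of one Gaussian regression problem at an explicit noise level. We obtain closed forms for the $\ell_2$ and $\ell_1$ norms, and we show that the exponent in our accuracy bound cannot be improved. We also show that a Huber potential removes the non-vanishing bias term of the earlier bound and matches the ideal interpolator up to a sparse estimation error.
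\end{abstract}

\section{Introduction}

Model-agnostic meta-learning (MAML) \citep{finn} uses many related tasks to learn an initialization that adapts quickly to a new task. The model is often large enough to drive the meta loss to zero. There are then infinitely many solutions, and the test error depends on which one is returned. In a linear model, gradient descent from the origin returns the solution of least $\ell_2$-norm. Mirror descent, started at the minimizer of its potential, returns the solution of least potential \citep{gunasekar,azizan}.

In single-task regression this implicit bias decides whether overfitting is benign. With isotropic features, the error of the min $\ell_2$-norm solution stays bounded away from zero \citep{belkin}, while the min $\ell_1$-norm solution can be consistent for a sparse signal \citep{wang}. Sharp results for non-Euclidean norms usually rest on a design with i.i.d.\ Gaussian rows and on noise that is independent of the design. MAML has neither property. The inner loop makes the rows of a task dependent and non-Gaussian, and both the label noise and the variation among tasks enter through the features.

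Previous analyses of overfitted MAML use the closed form of the $\ell_2$ solution \citep{bernacchia,chen,ju}. Our starting point is Theorem~1 of \citet{ju}. Take $m$ tasks, each with $n_t$ training and $n_v$ validation samples in dimension $p$, and write $N=mn_v$. That theorem bounds the model error, averaged over tasks and noise, by a sum $b_{w_0}+b_w^{\mathrm{ideal}}$. The bound fails with probability at most $27N^2/\min\{p,n_t\}^{0.4}$. This number is below one only if $\min\{p,n_t\}>3700N^5$, which excludes few-shot learning. Moreover, $b_{w_0}$ tends to the error of the zero predictor as $p$ grows, however sparse the ground truth is. (Appendix~\ref{app.related} discusses further related work.)

We extend this theorem from the $\ell_2$-norm to every convex potential with a unique minimizer, and we replace the upper bound by the value of the error. Theorem~\ref{th.main} states that overfitted MAML behaves like single-task regression with $N$ samples and noise variance $\kappa\sigma^2+\nu^2$. Here $\sigma^2$ is the label noise, $\nu^2$ is the task diversity, and $\kappa$ is an explicit function of the step size and of $p/n_t$. The potential need not be smooth, separable or strongly convex, and the constants do not depend on it. Theorem~\ref{th.inner} covers other inner loops. Theorem~\ref{th.huber} gives a computable overfitted solution without the term $b_{w_0}$. To our knowledge, these are the first characterizations of overfitted MAML under a non-Euclidean implicit bias.

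\section{System Model}

We work in the model of \citet{ju}. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. The letters $C,c$ denote positive absolute constants that may change from line to line. For nonnegative numbers or positive semidefinite matrices, $A=(1\pm\rho)B$ means $(1-\rho)B\preceq A\preceq(1+\rho)B$. Appendix~\ref{app.notation} lists the main symbols.

\subsection{Data generation model}

Task $i\in\{1,\dots,m\}$ has a ground truth $w_i\in\R^p$ supported on the first $s$ coordinates, where $1\le s\le p$. Its training inputs $X_i\in\R^{p\times n_t}$ and validation inputs $V_i\in\R^{p\times n_v}$ have outputs
\[
y_i^t=X_i^Tw_i+\epsilon_i^t,\qquad y_i^v=V_i^Tw_i+\epsilon_i^v .
\]

\begin{assumption}[Gaussian features and noise]\label{as.gauss}
The entries of $X_i,V_i$ are $\mathcal N(0,1)$ and those of $\epsilon_i^t,\epsilon_i^v$ are $\mathcal N(0,\sigma^2)$. They are independent of each other and of the ground truths.
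\end{assumption}

\begin{assumption}[Task diversity]\label{as.task}
The $w_i$ are independent, with common mean $w_0$ and covariances $\Lambda_i$. We put $\nu^2\defeq\frac1m\sum_i\Tr\Lambda_i$.
\end{assumption}

Except in Proposition~\ref{prop.l2}, our results are conditional on $w_1,\dots,w_m$. Their empirical mean and diversity are
\[
\bar w\defeq\frac1m\sum_iw_i,\qquad \hat\nu^2\defeq\frac1m\sum_i\|d_i\|^2,\qquad\text{where } d_i\defeq w_i-\bar w .
\]

\subsection{MAML process}

From a meta parameter $w$, the inner loop of task $i$ produces
\begin{equation}\label{eq.inner}
\hat w_i(w)\defeq w+X_iT_i\,(y_i^t-X_i^Tw).
\end{equation}
\emph{One-step MAML} with step size $\alpha\in\R$ is the case $T_i=(\alpha/n_t)I$. In a \emph{general inner loop}, $T_i\in\R^{n_t\times n_t}$ is any measurable function of $X_i^TX_i$ such that $A_i\defeq I-X_iT_iX_i^T$ has rank at least $n_v$ almost surely. This includes any number of gradient steps with arbitrary step sizes and momentum. It also includes implicit MAML \citep{rajeswaran}, for which $T_i=(X_i^TX_i+\mu I)^{-1}$ with $\mu>0$.

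The outer loop minimizes the meta loss $\frac1{2N}\sum_i\|y_i^v-V_i^T\hat w_i(w)\|^2$, where $N\defeq mn_v$.

\subsection{Solutions of minimizing meta loss}

We assume $p>N$ throughout. By Eq.~\eqref{eq.inner}, the loss of task $i$ vanishes exactly on
\begin{equation}\label{eq.Hi}
\cH_i\defeq\{w:\ B_i(w-w_i)=\xi_i\},\qquad B_i\defeq V_i^TA_i,\qquad \xi_i\defeq\epsilon_i^v-V_i^TX_iT_i\epsilon_i^t .
\end{equation}
The overfitted solutions form the affine space $\cH\defeq\bigcap_i\cH_i$, which almost surely has codimension $N$.

A \emph{potential} is a convex function $F:\R^p\to\R$ with a unique minimizer. Its sublevel sets are then compact. Every norm is a potential. We study
\[
\hat w_F\in\argmin_{w\in\cH}F(w).
\]
If there are several minimizers, our statements hold for all of them at once. As in \citet{ju}, the \emph{model error} of $\hat w$ is $\|\hat w-w_0\|^2$, and the \emph{ideal interpolator} $\wI$ is the point of $\cH$ nearest to $w_0$.

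\section{Main Results}

The model error determines the test error. Suppose that a test task with mean $w_0$, diversity $\nu_r^2$ and noise $\sigma_r^2$ is adapted by one step of size $\alpha_r$ on $n_r$ samples. By Lemma~1 of \citet{ju}, the expected squared test error of any $\hat w$ equals
\[
\Big((1-\alpha_r)^2+\frac{p+1}{n_r}\alpha_r^2\Big)\big(\|\hat w-w_0\|^2+\nu_r^2\big)+\frac{\alpha_r^2p}{n_r}\sigma_r^2 .
\]
We therefore state all results for the model error.

\subsection{Characterization of model error}

Define the effective noise level $\tau$, assumed positive, by
\begin{equation}\label{eq.tau}
\tau^2\defeq\kappa\sigma^2+\nu^2,\qquad \kappa\defeq\frac{1+\alpha^2p/n_t}{(1-\alpha)^2+\alpha^2p/n_t}.
\end{equation}
Let $h\sim\mathcal N(0,I_p)$, let $\cD$ be the Euclidean projection onto $\{F\le t\}$, and put $w^\star\defeq\cD(w_0+\beta h)$. We choose $\beta>0$ and $t$ so that
\begin{equation}\label{eq.fixed}
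N\beta^2=\tau^2+\E\|w^\star-w_0\|^2,\qquad N\beta=\E\langle h,w^\star\rangle,
\end{equation}
and we set $b_F\defeq\E\|w^\star-w_0\|^2$.

\begin{lemma}\label{le.exist}
For every potential $F$, Eq.~\eqref{eq.fixed} has exactly one solution $(\beta,t)$.
\end{lemma}

If $F$ is a sum of functions of single coordinates, we also allow $\cD$ to be the proximal map $x\mapsto\argmin_w\{\frac12\|w-x\|^2+\lambda F(w)\}$, for any positive $(\beta,\lambda)$ that solves Eq.~\eqref{eq.fixed}. The theorems hold for either choice. The second is easier to compute.

For a failure probability $\eta\in(0,1/2)$, define
\[
L\defeq\ln\frac{2N}{\eta},\qquad K\defeq1+\frac{\max_i\|d_i\|^2}{\tau^2},\qquad \Delta\defeq\frac{\|\bar w-w_0\|+|\hat\nu-\nu|}{\tau},
\]
\begin{equation}\label{eq.delta}
\delta\defeq\sqrt{\frac{n_v}{p}}+\sqrt{\frac{KL\min\{s,\sqrt N\}}{N}}+\Delta .
\end{equation}

\begin{theorem}\label{th.main}
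Consider one-step MAML with any $\alpha\in\R$, any $n_t\ge1$ and any potential $F$. If $\delta(\tau^2+b_F)\le c\tau^2$, then with probability at least $1-\eta$,
\[
\Big|\,\|\hat w_F-w_0\|-\sqrt{b_F}\,\Big|\le C\,\frac{\tau^2+b_F}{\tau}\sqrt\delta .
\]
More generally, for each fixed $1$-Lipschitz $\phi:\R^p\to\R$, the same bound holds for $|\phi(\hat w_F)-\E\phi(w^\star)|$ with probability at least $1-\eta$.
\end{theorem}

To read the bound, note that $n_v/p<1/m$. If the ratios $\|w_i-w_0\|/\tau$ are bounded, then $K=O(1)$ and $\Delta=O(m^{-1/2})$ in probability. Hence $\delta\to0$ as the number of tasks grows, whatever $p>N$, $s$, $n_t$, $n_v$ and $\alpha$ are. The hypothesis of the theorem then only excludes predicted errors $b_F$ that are much larger than $\tau^2$.

The proof does not use that $w_0$ and $\nu$ are population quantities. With few tasks, one may replace them by $\bar w$ and $\hat\nu$, which makes $\Delta=0$, and let $\phi$ be the distance to the true mean. We now draw three consequences.

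\medskip\noindent\textbf{1) The $\ell_2$ descent curve is explicit.}
For $F=\frac12\|\cdot\|^2$ the proximal map multiplies by a scalar. The second equation in \eqref{eq.fixed} makes this scalar $N/p$, and the first gives
\begin{equation}\label{eq.l2}
b_F=\frac{p-N}{p}\|w_0\|^2+\frac{N}{p-N}\,(\kappa\sigma^2+\nu^2).
\end{equation}
Theorem~\ref{th.main} applies once $\delta\le c$, $p\ge(1+C\delta)N$ and $\|w_0\|^2\le c\tau^2/\delta$. \citet{ju} reach an approximation of this shape, with four unspecified constants, when $\alpha p\ll1$ and $\min\{p,n_t\}\gg N$.

Their theorem also permits bounded $N$, and it averages over tasks and noise. For a direct comparison, we record a by-product of our analysis in that form.

\begin{proposition}\label{prop.l2}
Consider one-step MAML with any $\alpha$ and $n_t$, and suppose that $\rho\defeq\sqrt{(N+L)/p}\le c$. With probability at least $1-\eta$ over the features, the min $\ell_2$-norm solution satisfies
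\[
\E_{\mathrm{tasks,\,noise}}\|\hat w_{\ell_2}-w_0\|^2=\frac{p-N'}{p}\|w_0\|^2+(1\pm C\rho)\frac Np\,(\kappa\sigma^2+\nu'^2),
\]
where $|\sqrt{N'}-\sqrt N|\le C\sqrt L$ and $|\nu'-\nu|\le C\max_i\|\Lambda_i\|^{1/2}\sqrt{L/N}$.
\end{proposition}

The requirement $\min\{p,n_t\}\gtrsim N^5\eta^{-5/2}$ of \citet{ju} thus becomes $p\gtrsim N+\ln(1/\eta)$, and the estimate is two-sided.

\medskip\noindent\textbf{2) A sparse implicit bias makes overfitted MAML consistent.}
The value in Eq.~\eqref{eq.l2} is at least $\min\{\|w_0\|^2,\tau^2\}$ for every $p$. This floor is caused by the choice of norm.

\begin{corollary}\label{cor.l1}
Let $F=\|\cdot\|_1$ in Theorem~\ref{th.main}. Suppose that $p/N\to\infty$, $s\ln^2(p/N)=o(N)$ and $\delta\ln(p/N)\to0$. Then, with probability at least $1-\eta$,
\[
\|\hat w_F-w_0\|^2=(1+o(1))\,\frac{\kappa\sigma^2+\nu^2}{\ln(p/N)} .
\]
\end{corollary}

\noindent\textbf{3) The inner loop rescales the label noise and leaves the task diversity unchanged.}
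The parameters $\alpha$ and $n_t$ enter $b_F$ only through $\kappa$, and $\kappa$ is the same for all potentials. For example, $\alpha=1$ gives $\kappa=1+n_t/p$, so at this step size more training data increases the effective noise. If $\sigma=0$, the inner loop has no effect at all on the law of $\hat w_F$; this follows from Proposition~\ref{prop.reduce} below.

\subsection{General inner loops}

Define the \emph{inner noise} of an inner loop by
\begin{equation}\label{eq.sigmahat}
\hat\sigma^2\defeq\frac{p-n_v+1}{N}\sum_iR_i^2,\qquad R_i\defeq\dist(w_i,\cH_i).
\end{equation}
The $R_i$ are independent, and they depend neither on $F$ nor on the ground truths.

\begin{theorem}\label{th.inner}
Consider a general inner loop.
\begin{enumerate}
\item[(a)] If $p\ge2n_v$, then Theorem~\ref{th.main} holds conditionally on $R_1,\dots,R_m$, with $\kappa\sigma^2$ replaced by $\hat\sigma^2$ and with the first term of Eq.~\eqref{eq.delta} deleted.
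\item[(b)] Theorem~\ref{th.main} also holds with $\kappa$ replaced by $1$ and with the first term of Eq.~\eqref{eq.delta} replaced by $\sqrt{(n_t+n_v)/p}$.
\end{enumerate}
\end{theorem}

The condition in (a) is automatic for $m\ge2$. Part (b) concerns few-shot learning, where $n_t+n_v\ll p$. In that regime no choice of step sizes, number of steps or proximal weight changes the predicted error, for any potential.

\subsection{Removing the bias term}

In \citet{ju}, the term $b_w^{\mathrm{ideal}}$ bounds the error of $\wI$, and $b_{w_0}$ is the price of not knowing $w_0$. Almost all of this price can be avoided. Consider the Huber potential
\[
F_\lambda(w)\defeq\min_{a\in\R^p}\Big\{\lambda\|a\|_1+\tfrac12\|w-a\|^2\Big\}.
\]
Equivalently, write $w=\theta_1+\lambda^{-1}\theta_2\odot\theta_3$, where $\odot$ is the entrywise product, and take the overfitted solution of least $\ell_2$-norm in $(\theta_1,\theta_2,\theta_3)$.

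\begin{theorem}\label{th.huber}
There is an absolute constant $C_0$ with the following property. Consider one-step MAML with any $\alpha$ and $n_t$, and put $\ell\defeq\ln(2p/\eta)$. Suppose that $\Delta\le1$, $p\ge C_0N$ and $N\ge C_0(s+K)\ell$. Let $\lambda=A\tau\sqrt{N\ell}/p$ with $A\ge C_0$. Then, with probability at least $1-\eta$, we have $\|\wI-w_0\|^2\le C\tau^2N/p$ and
\[
0\le\|\hat w_{F_\lambda}-w_0\|^2-\|\wI-w_0\|^2\le2\|\bar w-w_0\|^2+CA^2\,\frac{\tau^2s\ell}{N}.
\]
\end{theorem}

Note that $\E\|\bar w-w_0\|^2=\nu^2/m$. For bounded $A$, the term $b_{w_0}\approx\|w_0\|^2$ is therefore replaced by one of order $\nu^2/m+\tau^2s\ell/N$, which does not depend on $\|w_0\|$. Choosing $\lambda$ requires only an upper bound on $\tau$.

\section{Tightness of the bound and its proof sketch}\label{sec.sketch}

Since $\hat w_F$ has no closed form, we study the random set $\cH$ itself. The first three propositions do not involve $F$. The first says that the inner loop affects $\cH$ only through one number per task. Let $e_1$ be the first coordinate vector of $\R^{n_v}$.

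\begin{proposition}\label{prop.reduce}
Let $Z_1,\dots,Z_m\in\R^{n_v\times p}$ be independent standard Gaussian matrices, and put $\chi_i\defeq(e_1^T(Z_iZ_i^T)^{-1}e_1)^{-1/2}$. For a general inner loop, conditionally on $R_1,\dots,R_m$, the sets $\cH_i$ have the same joint law as the sets
\[
\{w:\ Z_i(w-w_i)=R_i\chi_ie_1\}.
\]
Each $\chi_i^2$ is chi-squared with $p-n_v+1$ degrees of freedom.
\end{proposition}

Next we evaluate the inner noise. Given the features, $\xi_i\sim\mathcal N(0,\sigma^2\Omega_i)$, where $\Omega_i\defeq I+V_i^TX_iT_iT_i^TX_i^TV_i$. For small $n_t$, neither $\Omega_i$ nor $B_iB_i^T$ need concentrate. However, their ratio does.

\begin{proposition}\label{prop.noise}
Consider one-step MAML and suppose that $\rho\defeq\sqrt{(n_v+L)/p}\le c$. With probability at least $1-\eta$ over the features,
\begin{equation}\label{eq.ratio}
p\,\Omega_i=(1\pm C\rho)\,\kappa B_iB_i^T\quad\text{for all }i .
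\end{equation}
Moreover, $|\hat\sigma-\sqrt\kappa\,\sigma|\le C(\rho+\sqrt{L/N})\sqrt\kappa\,\sigma$ with probability at least $1-\eta$. For a general inner loop, both statements hold with $\kappa=1$ and $\rho\defeq\sqrt{(n_t+n_v+L)/p}\le c$.
\end{proposition}

We now lift $\R^p$ to the open upper unit hemisphere of $\R^{p+1}$ by
\[
\Theta(w)\defeq\frac{(w-w_0,\ \tau)}{\sqrt{\|w-w_0\|^2+\tau^2}} .
\]
After this lift, $\cH$ is described by the kernel of a matrix. The central step shows that this matrix can be taken close to a standard Gaussian one.

\begin{proposition}\label{prop.couple}
Let $p\ge2n_v$, condition on $R_1,\dots,R_m$, and put $\hat\tau^2\defeq\hat\sigma^2+\hat\nu^2$. Let $\tau>0$ be any number for which
\[
\delta_0\defeq\sqrt{\frac{KL\min\{s,\sqrt N\}}{N}}+\frac{\|\bar w-w_0\|+|\hat\tau-\tau|}{\tau}\le c .
\]
There are random $N\times(p+1)$ matrices $M$ and $G$ such that $\{w:M\Theta(w)=0\}$ has the law of $\cH$, the matrix $G$ is standard Gaussian, and
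\[
\Pr\{\|M-G\|\le C\delta_0\sqrt N\}\ge1-\eta .
\]
\end{proposition}

The distance is small compared with $\sqrt N$, even when $\|G\|\approx\sqrt p$ is far larger. The difficulty is that the diversity terms $Z_id_i$ are functions of the design. We isolate a small subspace outside which the directions $d_i$ are negligible or well spread. Outside it, resampling these directions costs little in operator norm. Inside it, a rotation of the rows absorbs the dependence.

It remains to show that such a perturbation cannot move the solution much.

\begin{proposition}\label{prop.robust}
Let $\tau>0$, let $F$ be a potential, and define $w^\star$ and $b_F$ by Eq.~\eqref{eq.fixed}. Put $\omega^2\defeq\tau^2+b_F$. Let $\delta$ be any number with $\sqrt{L/N}\le\delta\le c\tau^2/\omega^2$, let $\phi$ be $1$-Lipschitz, and let $G\in\R^{N\times(p+1)}$ be standard Gaussian. With probability at least $1-\eta$, the following holds for all $M$ with $\|M-G\|\le\delta\sqrt N$. The set $\{w:M\Theta(w)=0\}$ is nonempty, and every minimizer $\hat w$ of $F$ on it satisfies
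\[
|\phi(\hat w)-\E\phi(w^\star)|\le C\omega^2\sqrt\delta/\tau .
\]
\end{proposition}

Theorems~\ref{th.main} and~\ref{th.inner} follow by combining these propositions (Appendix~\ref{app.main}). The square root on $\delta$ is necessary at this level of generality.

\begin{proposition}\label{prop.tight}
Let $n_v=s=\sigma=1$, $\alpha=0$, $w_i\equiv0$ and $p=N^4$. For all large $N$ there is a potential $F$ with $b_F\le1$ such that each of the events
\[
\|\hat w_F\|\le N^{-3/2}\qquad\text{and}\qquad\|\hat w_F\|\ge cN^{-1/4}
\]
has probability at least $c$.
\end{proposition}

In this example Theorem~\ref{th.main} has accuracy $C(L/N)^{1/4}$. No deterministic formula can do better, apart from the logarithm. We do not claim that each term of Eq.~\eqref{eq.delta} is optimal.

\section{Conclusion}

Under isotropic Gaussian features, overfitted MAML acts as one regression problem with noise variance $\kappa\sigma^2+\nu^2$, for every convex implicit bias. The floor of the $\ell_2$ descent curve comes from the norm, and a Huber potential nearly attains the ideal interpolator. Our reduction uses rotational symmetry, so anisotropic features remain open. The accuracy in Theorem~\ref{th.main} is additive, and it would be useful to know which potentials admit a relative bound when $b_F\ll\delta\tau^2$.

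\begin{thebibliography}{99}
\bibitem[Akhtiamov et~al.(2024)]{akhtiamov} D.~Akhtiamov, D.~Bosch, R.~Ghane, K.~N. Varma, and B.~Hassibi. A novel Gaussian min-max theorem and its applications. arXiv:2402.07356, 2024.
\bibitem[Alrashdi et~al.(2026)]{alrashdi} A.~M. Alrashdi, O.~Dhifallah, and H.~Sifaou. Asymptotic behavior of multi-task learning: Implicit regularization and double descent effects. arXiv:2603.05060, 2026.
\bibitem[Amelunxen et~al.(2014)]{amelunxen} D.~Amelunxen, M.~Lotz, M.~B. McCoy, and J.~A. Tropp. Living on the edge: Phase transitions in convex programs with random data. \emph{Information and Inference}, 3, 2014.
\bibitem[Azizan and Hassibi(2019)]{azizan} N.~Azizan and B.~Hassibi. Stochastic gradient/mirror descent: Minimax optimality and implicit regularization. \emph{ICLR}, 2019.
\bibitem[Barzilai and Shamir(2026)]{barzilai} D.~Barzilai and O.~Shamir. Benign overfitting for general norms and distributions. arXiv:2609.33675, 2026.
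\bibitem[Bayati and Montanari(2012)]{bayati} M.~Bayati and A.~Montanari. The LASSO risk for Gaussian matrices. \emph{IEEE Trans.\ Inform.\ Theory}, 58, 2012.
\bibitem[Belkin et~al.(2020)]{belkin} M.~Belkin, D.~Hsu, and J.~Xu. Two models of double descent for weak features. \emph{SIAM J.\ Math.\ Data Sci.}, 2, 2020.
\bibitem[Bellec and Zhang(2021)]{bellec} P.~C. Bellec and C.-H. Zhang. Second-order Stein: SURE for SURE and other applications in high-dimensional inference. \emph{Ann.\ Statist.}, 49, 2021.
\bibitem[Bernacchia(2021)]{bernacchia} A.~Bernacchia. Meta-learning with negative learning rates. \emph{ICLR}, 2021.
\bibitem[Bickel et~al.(2009)]{bickel} P.~J. Bickel, Y.~Ritov, and A.~B. Tsybakov. Simultaneous analysis of Lasso and Dantzig selector. \emph{Ann.\ Statist.}, 37, 2009.
\bibitem[Chatterjee(2014)]{chatterjee} S.~Chatterjee. A new perspective on least squares under convex constraint. \emph{Ann.\ Statist.}, 42, 2014.
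\bibitem[Chen et~al.(2022)]{chen} L.~Chen, S.~Lu, and T.~Chen. Understanding benign overfitting in gradient-based meta learning. \emph{NeurIPS}, 2022.
\bibitem[Finn et~al.(2017)]{finn} C.~Finn, P.~Abbeel, and S.~Levine. Model-agnostic meta-learning for fast adaptation of deep networks. \emph{ICML}, 2017.
\bibitem[Gordon(1985)]{gordon} Y.~Gordon. Some inequalities for Gaussian processes and applications. \emph{Israel J.\ Math.}, 50, 1985.
\bibitem[Gunasekar et~al.(2018)]{gunasekar} S.~Gunasekar, J.~Lee, D.~Soudry, and N.~Srebro. Characterizing implicit bias in terms of optimization geometry. \emph{ICML}, 2018.
\bibitem[Han(2022)]{han} Q.~Han. Noisy linear inverse problems under convex constraints: Exact risk asymptotics in high dimensions. arXiv:2201.08435, 2022.
\bibitem[Huang et~al.(2022)]{huang} Y.~Huang, Y.~Liang, and L.~Huang. Provable generalization of overparameterized meta-learning trained with SGD. \emph{NeurIPS}, 2022.
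\bibitem[Ju et~al.(2023)]{ju} P.~Ju, Y.~Liang, and N.~B. Shroff. Theoretical characterization of the generalization performance of overfitted meta-learning. \emph{ICLR}, 2023. arXiv:2304.04312.
\bibitem[Koehler et~al.(2021)]{koehler} F.~Koehler, L.~Zhou, D.~J. Sutherland, and N.~Srebro. Uniform convergence of interpolators: Gaussian width, norm bounds, and benign overfitting. \emph{NeurIPS}, 2021.
\bibitem[Kur and Pathak(2026)]{kur} G.~Kur and R.~Pathak. Minimum norm interpolation via the local theory of Banach spaces: The role of Gaussianity. arXiv:2607.07694, 2026.
\bibitem[Li and Wei(2021)]{li} Y.~Li and Y.~Wei. Minimum $\ell_1$-norm interpolators: Precise asymptotics and multiple descent. arXiv:2110.09502, 2021.
\bibitem[Miolane and Montanari(2021)]{miolane} L.~Miolane and A.~Montanari. The distribution of the Lasso: Uniform control over sparse balls and adaptive parameter tuning. \emph{Ann.\ Statist.}, 49, 2021.
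\bibitem[Muthukumar et~al.(2020)]{muthukumar} V.~Muthukumar, K.~Vodrahalli, V.~Subramanian, and A.~Sahai. Harmless interpolation of noisy data in regression. \emph{IEEE J.\ Sel.\ Areas Inform.\ Theory}, 1, 2020.
\bibitem[Rajeswaran et~al.(2019)]{rajeswaran} A.~Rajeswaran, C.~Finn, S.~Kakade, and S.~Levine. Meta-learning with implicit gradients. \emph{NeurIPS}, 2019.
\bibitem[Varma and Hassibi(2025)]{varma} K.~N. Varma and B.~Hassibi. Optimal implicit bias in linear regression. arXiv:2506.17187, 2025.
\bibitem[Vershynin(2010)]{vershynin10} R.~Vershynin. Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027, 2010.
\bibitem[Vershynin(2018)]{vershynin18} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem[Wang et~al.(2022)]{wang} G.~Wang, K.~Donhauser, and F.~Yang. Tight bounds for minimum $\ell_1$-norm interpolation of noisy data. \emph{AISTATS}, 2022.
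\bibitem[Zhou and Ge(2023)]{zhou} M.~Zhou and R.~Ge. Implicit regularization leads to benign overfitting for sparse linear regression. \emph{ICML}, 2023.
\end{thebibliography}

\appendix

\section{Related work}\label{app.related}

The closest works concern the min $\ell_2$-norm solution of MAML. \citet{bernacchia} computed its expected test loss as $p,n_t\to\infty$ with $m,n_v$ fixed. Our factor $\kappa$ appears there, with $p+1$ in place of $p$ in the denominator, and the leading terms of Proposition~\ref{prop.l2} agree with his formula. \citet{chen} gave upper bounds for MAML and implicit MAML in terms of effective ranks. They allow anisotropic sub-Gaussian features, which we do not. \citet{huang} studied the iterates of stochastic gradient descent. \citet{ju} introduced the sparse model used here and applied rotational symmetry to its bias term.

For a single task, \citet{koehler} proved upper bounds for general norms; see also \citet{barzilai}. The rate $\sigma^2/\ln(p/N)$ for the $\ell_1$-norm is due to \citet{wang} and was refined by \citet{kur}. Equations of the type \eqref{eq.fixed} are familiar from the analysis of the Lasso \citep{bayati}. In the proportional limit, they were obtained for $\ell_1$ interpolation by \citet{li} and for separable potentials by \citet{varma}. \citet{han} used the first equation of \eqref{eq.fixed} for least squares over an arbitrary convex set, under a condition that keeps the training error away from zero.

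Proposition~\ref{prop.robust} builds on known ideas: the comparison theorem of \citet{gordon}, the conic view of feasibility in \citet{amelunxen}, and the localization of near-optimizers in \citet{chatterjee} and \citet{miolane}. What we need in addition is uniformity over perturbations of the matrix. Comparison theorems for several Gaussian blocks \citep{akhtiamov,alrashdi} keep one pair of Gaussian vectors per block. Proposition~\ref{prop.couple} instead merges all tasks into one block, so their number may grow while their size stays fixed.

The idea behind Theorem~\ref{th.huber}, fitting a sparse signal and interpolating the residual in $\ell_2$, is that of the hybrid interpolators of \citet{muthukumar}. \citet{zhou} obtained a similar effect from a linear-plus-quadratic parameterization. Both works treat a single task.

\section{Notation table}\label{app.notation}

\begin{center}
\begin{tabular}{|l|l|}
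\hline
\textbf{Symbol}&\textbf{Meaning}\\\hline
$p,\ s$&number of features, number of true features\\\hline
$m,\ n_t,\ n_v,\ N$&tasks, training and validation samples per task, $N=mn_v$\\\hline
$w_0,\ \nu$ and $\bar w,\ \hat\nu$&population and empirical task mean and diversity\\\hline
$\cH_i,\ \cH$&zero sets of the loss of task $i$ and of the meta loss\\\hline
$R_i,\ \hat\sigma$&distance from $w_i$ to $\cH_i$, inner noise\\\hline
$\kappa,\ \tau$&noise factor of one-step MAML, effective noise level\\\hline
$\beta,\ w^\star,\ b_F,\ \omega$&quantities defined by Eq.~\eqref{eq.fixed}; $\omega^2=N\beta^2=\tau^2+b_F$\\\hline
$L,\ K,\ \Delta,\ \delta$&accuracy parameters, see Eq.~\eqref{eq.delta}\\\hline
\end{tabular}
\end{center}

\section{Some useful lemmas}

Replacing $\eta$ by $\eta/100$ changes $L$ and $\ell$ by at most a constant factor. We write ``w.h.p.'' for events of probability at least $1-\eta/100$, and we intersect a few such events without further comment. Since $m\le N$, the definition of $L$ already pays for a union bound over tasks.

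The following facts are standard \citep{vershynin10,vershynin18}.

\begin{lemma}\label{le.standard}
Let $t\ge1$.
\begin{enumerate}
\item[(i)] A locally Lipschitz function $f$ of a standard Gaussian vector satisfies $\Var f\le\E\|\nabla f\|^2$. If $f$ is nonnegative and $1$-Lipschitz, then $|f-\sqrt{\E f^2}|\le1+t$ with probability at least $1-2e^{-t^2/2}$.
\item[(ii)] If $G\in\R^{a\times b}$ is standard Gaussian, then with probability at least $1-2e^{-t^2/2}$ all unit vectors $x$ satisfy $|\,\|Gx\|-\sqrt a\,|\le\sqrt b+t$.
\item[(iii)] If $x$ is uniform on the unit sphere of $\R^d$ and $P$ is an orthogonal projection of rank $k$, then $|\sqrt d\,\|Px\|-\sqrt k|\le Ct$ with probability at least $1-2e^{-t^2}$.
\item[(iv)] The unit sphere of $\R^d$ has a subset $\mathcal M$ of size at most $9^d$ such that $\|A\|\le2\max_{x\in\mathcal M}|x^TAx|$ for all symmetric $A$.
\item[(v)] Let $(g_j,g_j')$ be independent pairs of standard normal variables, possibly correlated within a pair. Then $|\sum_ja_j(g_jg_j'-\E g_jg_j')|\le C(\|a\|\sqrt t+\|a\|_\infty t)$ with probability at least $1-2e^{-t}$.
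\end{enumerate}
\end{lemma}

The Gaussian width of a compact set $D$ is $\wid(D)\defeq\E\max_{x\in D}\langle g,x\rangle$, where $g$ is standard Gaussian. The unit sphere of $\R^d$ has width in $[\sqrt d-1,\sqrt d]$. The next lemma is the min-max inequality of \citet{gordon} combined with Gaussian concentration.

\begin{lemma}\label{le.gordon}
Let $D,D'$ be nonempty compact subsets of the unit spheres of $\R^a,\R^b$, and let $G\in\R^{a\times b}$ be standard Gaussian. For $t>0$, with probability at least $1-e^{-t^2/2}$,
\[
\min_{x\in D}\max_{y\in D'}x^TGy\ge\wid(D')-\wid(D)-t .
\]
\end{lemma}

\begin{lemma}\label{le.var}
Suppose that Eq.~\eqref{eq.fixed} holds for either choice of $\cD$. Put $u\defeq w^\star-w_0$ and $\omega^2\defeq N\beta^2$. Then $\Var\|u\|^2\le4\beta^2\omega^2$, $\Var\langle h,u\rangle\le9\omega^2$, and $\Var\phi(w^\star)\le\beta^2$ for every $1$-Lipschitz $\phi$.
\end{lemma}

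\begin{proof}
The map $h\mapsto u$ is $\beta$-Lipschitz, and $\E\|u\|^2\le\omega^2$. Lemma~\ref{le.standard}(i) gives the first and third bounds.

Suppose that $\cD$ is a projection. The function
\[
f(h)\defeq\max_{F(w_0+x)\le t}\Big\{\langle h,x\rangle-\frac{\|x\|^2}{2\beta}\Big\}
\]
has gradient $u$, so $\Var f\le\omega^2$. Since $\langle h,u\rangle=f+\|u\|^2/(2\beta)$, its standard deviation is at most $2\omega$.

Suppose that $\cD$ is a separable proximal map. Then $u_j$ is a function of $h_j$ with $0\le u_j'\le\beta$. Gaussian integration by parts gives $\sum_j\E u_j'=N\beta$, so $\sum_j\E u_j'^2\le\omega^2$. The second-order Stein identity \citep{bellec} states that $\E(h_ju_j-u_j')^2=\E u_j^2+\E u_j'^2$. By independence of the coordinates, $\sum_j(h_ju_j-u_j')$ has variance at most $2\omega^2$, and $\sum_ju_j'$ has variance at most $\omega^2$. Their sum is $\langle h,u\rangle$.
\end{proof}

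\section{Proof of Lemma~\ref{le.exist}}\label{app.exist}

For $\beta>0$ and $t\ge\min F$, define
\[
\Psi(\beta,t)\defeq\E\max_{F(w_0+u)\le t}\Big\{\langle h,u\rangle-\frac{\|u\|^2+\tau^2}{2\beta}\Big\}-\frac{N\beta}2 .
\]
The maximum is attained at $u=w^\star-w_0$. Both $F$ and $(u,\beta)\mapsto\|u\|^2/\beta$ are convex, so $\Psi$ is jointly concave. It is strictly concave in $\beta$ and tends to $-\infty$ as $\beta\to0$ or $\beta\to\infty$. Moreover,
\[
\partial_\beta\Psi=\frac{\E\|u\|^2+\tau^2}{2\beta^2}-\frac N2 .
\]
Thus the first equation of \eqref{eq.fixed} holds exactly at the unique maximizer of $\Psi(\cdot,t)$. At that point $\Psi=\E\langle h,u\rangle-N\beta$. The system is therefore equivalent to $\psi(t)\defeq\max_\beta\Psi(\beta,t)=0$.

The function $\psi$ is concave and nondecreasing. We have $\psi(t)\le\wid(\{F\le t\})-\tau\sqrt N$. This is negative for $t$ near $\min F$, because the sublevel sets shrink to a point. As $t\to\infty$, $\Psi(\beta,t)$ increases to $(p-N)\beta/2-\tau^2/(2\beta)$, which is positive for large $\beta$. Hence $\psi$ has exactly one zero. \qed

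\section{Proof of Theorems~\ref{th.main} and~\ref{th.inner}}\label{app.main}

Consider Theorem~\ref{th.main}. Its hypothesis gives $\delta\le c$, so $p\ge2n_v$. Since $L/p\le L/N\le\delta^2$, Proposition~\ref{prop.noise} shows that w.h.p.
\[
|\hat\tau-\tau|\le|\hat\sigma-\sqrt\kappa\,\sigma|+|\hat\nu-\nu|\le C\delta\tau .
\]
This event depends only on $R_1,\dots,R_m$. Condition on values for which it holds, so that $\delta_0\le C\delta$. By Proposition~\ref{prop.couple}, we may take $\cH=\{w:M\Theta(w)=0\}$, where $\|M-G\|\le C\delta\sqrt N$ w.h.p. Proposition~\ref{prop.robust}, applied with $C\delta$ in place of $\delta$, gives the bound for $\phi$.

For $\phi(w)=\|w-w_0\|$, Lemma~\ref{le.var} gives $|\E\phi(w^\star)-\sqrt{b_F}|\le\beta\le\omega\delta$. This proves the displayed bound of the theorem.

Theorem~\ref{th.inner}(b) follows in the same way from the last sentence of Proposition~\ref{prop.noise}. In Theorem~\ref{th.inner}(a) we have $\tau^2=\hat\sigma^2+\nu^2$, so $|\hat\tau-\tau|\le|\hat\nu-\nu|$. Propositions~\ref{prop.couple} and~\ref{prop.robust} then apply directly. \qed

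\subsection{Proof of Corollary~\ref{cor.l1}}

The proximal map is soft thresholding at a level $\lambda=\beta\theta$. By Gaussian integration by parts, the second equation of \eqref{eq.fixed} reads
\[
\sum_j\Pr\{|w_{0,j}/\beta+h_j|>\theta\}=N .
\]
This defines a continuous function $\theta(\beta)>0$, and it gives $N-s\le(p-s)\Pr\{|h_1|>\theta\}\le N$. Hence $\theta^2\sim2\ln(p/N)$, uniformly in $\beta$.

The last $p-s$ coordinates contribute
\[
\beta^2(p-s)\,\E(|h_1|-\theta)_+^2\sim2N\beta^2/\theta^2
\]
to $\E\|w^\star-w_0\|^2$. The first $s$ contribute at most $2s\beta^2(1+\theta^2)=o(N\beta^2/\theta^2)$. Thus $\E\|w^\star-w_0\|^2\sim N\beta^2/\ln(p/N)$, uniformly in $\beta$. By the intermediate value theorem the first equation has a solution, and there $b_F\sim\tau^2/\ln(p/N)$. The error in Theorem~\ref{th.main} is $O(\tau\sqrt\delta)=o(\sqrt{b_F})$. \qed

\section{Proof of Proposition~\ref{prop.reduce}}

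The matrix $B_i$ has rank $n_v$ almost surely, because $V_i$ is Gaussian and independent of $A_i$. Replace $(X_i,V_i)$ by $(OX_i,OV_i)$ for an orthogonal matrix $O$. This preserves the law of the data, leaves $T_i$ and $\xi_i$ unchanged, and sends $B_i$ to $B_iO^T$. Hence the law of $\cH_i-w_i$ is orthogonally invariant.

The orthogonal group acts transitively on the affine subspaces of codimension $n_v$ at a given distance from the origin. Averaging over a Haar-distributed $O$ shows that the conditional law of $\cH_i-w_i$ given $R_i$ is the unique invariant law on such subspaces at distance $R_i$.

The set $\{u:Z_iu=R_i\chi_ie_1\}$ also has an invariant law, since $\chi_i$ depends only on $Z_iZ_i^T$. Its distance from the origin is $R_i\chi_i(e_1^T(Z_iZ_i^T)^{-1}e_1)^{1/2}=R_i$. So the two laws agree, and independence across tasks gives the joint statement.

Finally, $\chi_i$ is the distance from the first row of $Z_i$ to the span of the other $n_v-1$ rows. This gives its distribution. \qed

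\section{Proof of Proposition~\ref{prop.noise}}

We drop the task index. Each estimate below holds w.h.p.\ for all tasks at once.

\medskip\noindent\textbf{Part 1: one-step MAML.}
Put $W\defeq V^TV$ and $U\defeq VW^{-1/2}$, and complete $U$ to an orthogonal matrix $[U,U_\perp]$. The matrices $\Gamma\defeq X^TU$ and $Y\defeq U_\perp^TX$ are standard Gaussian and independent of each other and of $V$. With $S\defeq\Gamma^T\Gamma/n_t$, we have
\[
AU=U(I-\alpha S)-\frac{\alpha}{n_t}U_\perp Y\Gamma .
\]
It follows that
\begin{align*}
W^{-1/2}BB^TW^{-1/2}&=(I-\alpha S)^2+\frac{\alpha^2}{n_t^2}\Gamma^TY^TY\Gamma,\\
pW^{-1/2}\Omega W^{-1/2}&=pW^{-1}+\frac{\alpha^2p}{n_t}S .
\end{align*}
Apply Lemma~\ref{le.standard}(ii) to $V$ and to the restriction of $Y$ to the range of $\Gamma$, which has dimension at most $n_v$. This gives $W=(1\pm C\rho)pI$ and $\Gamma^TY^TY\Gamma=(1\pm C\rho)p\,\Gamma^T\Gamma$. Up to factors $1\pm C\rho$, the two matrices above are therefore
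\[
(I-\alpha S)^2+\frac{\alpha^2p}{n_t}S\qquad\text{and}\qquad I+\frac{\alpha^2p}{n_t}S .
\]
These commute, so it suffices to compare their eigenvalues.

Write an eigenvalue of $S$ as $py^2/n_t$ with $y\ge0$, and put $y_0\defeq\sqrt{n_t/p}$. Lemma~\ref{le.standard}(ii) for $\Gamma$ gives $|y-y_0|\le C\rho$. This includes the zero eigenvalues that occur when $n_t<n_v$. With $q\defeq\alpha p/n_t$, the ratio of the eigenvalue of the second matrix to that of the first is
\[
k(y)=\frac{|a(y)|^2}{|b(y)|^2},\qquad a(y)\defeq1+\mathrm iqy,\qquad b(y)\defeq1-qy^2+\mathrm iqy .
\]
Note that $k(y_0)=\kappa$. Neither $a$ nor $b$ vanishes, and both have modulus at least $|qy|$. Therefore
\[
\Big|\frac{b'}b-\frac{a'}a\Big|=\Big|-\frac{2qy}{b}+\frac{\mathrm iq^2y^2}{ab}\Big|\le3 .
\]
Thus $\ln k$ is $6$-Lipschitz for every $q$, and $k(y)=(1\pm C\rho)\kappa$. This proves Eq.~\eqref{eq.ratio}.

\medskip\noindent\textbf{Part 2: a general inner loop.}
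Put $J\defeq[I,\,-V^TXT]$. Then $B=J[V,X]^T$ and $\Omega=JJ^T$. By Lemma~\ref{le.standard}(ii), $[V,X]^T[V,X]=(1\pm C\rho)pI$. Multiplying by $J$ and $J^T$ gives Eq.~\eqref{eq.ratio} with $\kappa=1$.

\medskip\noindent\textbf{Part 3: the inner noise.}
We have $R_i^2=\xi_i^T(B_iB_i^T)^{-1}\xi_i$. Given the features, write $\xi_i=\sigma\Omega_i^{1/2}g_i$ with independent standard Gaussian vectors $g_i$. On the event \eqref{eq.ratio},
\[
\hat\sigma^2=(1\pm C\rho)\,\kappa\sigma^2\,\frac1N\sum_i\|g_i\|^2 .
\]
Lemma~\ref{le.standard}(i) completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop.l2}}

Put $U_i\defeq(B_iB_i^T)^{-1/2}B_i$ and $r_i\defeq U_i(w_i-w_0)+(B_iB_i^T)^{-1/2}\xi_i$, and stack them into $U$ and $r$. Then $\cH=\{w:U(w-w_0)=r\}$. If $P$ is the projection onto the row space of $U$, we have
\[
\|\hat w_{\ell_2}-w_0\|^2=\|w_0\|^2-\|Pw_0\|^2+r^T(UU^T)^{-1}r .
\]
By orthogonal invariance, the $U_i$ have the joint law of $(Z_iZ_i^T)^{-1/2}Z_i$ for independent standard Gaussian $Z_i$. In particular the range of $P$ is uniformly distributed, and Lemma~\ref{le.standard}(iii) gives the claim about $N'$.

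By Lemma~\ref{le.standard}(ii), w.h.p.\ $Z_iZ_i^T=(1\pm C\rho)pI$ for all $i$ and $UU^T=(1\pm C\rho)I$. Together with Eq.~\eqref{eq.ratio}, this gives
\begin{align*}
\E_{\mathrm{tasks,\,noise}}\|r\|^2&=\sum_i\Big[\Tr(U_i\Lambda_iU_i^T)+\sigma^2\Tr\big((B_iB_i^T)^{-1}\Omega_i\big)\Big]\\
&=(1\pm C\rho)\frac Np(\nu'^2+\kappa\sigma^2),
\end{align*}
where $N\nu'^2\defeq\sum_i\Tr(Z_i\Lambda_iZ_i^T)$. The variable $\sqrt N\nu'$ is a $\max_i\|\Lambda_i\|^{1/2}$-Lipschitz function of the $Z_i$, and its second moment is $N\nu^2$. Lemma~\ref{le.standard}(i) gives the claim about $\nu'$. \qed

\section{Proof of Proposition~\ref{prop.couple}}

Since $\delta_0\le c$, we have $\hat\sigma,\hat\nu\le2\tau$ and $L\le N$. Also $p-n_v+1\ge N/2$. Stack the matrices of Proposition~\ref{prop.reduce} into $Z\in\R^{N\times p}$. We may take $\cH=\{w:M_0\Theta(w)=0\}$, where
\[
M_0\defeq[Z,\,-r/\tau],\qquad r_i\defeq Z_i(\bar w-w_0)+Z_id_i+R_i\chi_ie_1 .
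\]
Put $\vartheta^2\defeq\min\{s,\sqrt N\}/N$, so that $KL\vartheta^2\le\delta_0^2$.

\medskip\noindent\textbf{Part 1: choice of a subspace.}
Given a subspace $\cU\subseteq\R^p$, let $d_i^\perp$ be the component of $d_i$ orthogonal to $\cU$. Call task $i$ \emph{active} if $\|d_i^\perp\|>\vartheta\|d_i\|$, and in that case put $u_i\defeq d_i^\perp/\|d_i^\perp\|$. We claim that there is a $\cU$, depending only on the $d_i$, such that
\begin{equation}\label{eq.spread}
k\defeq\dim\cU\le LN\vartheta^2,\qquad\Big\|\sum_{i\text{ active}}u_iu_i^T\Big\|\le m\vartheta^2 .
\end{equation}
If $s\le\sqrt N$, take the span of the first $s$ coordinates. No task is then active.

Otherwise $\vartheta^2=N^{-1/2}$. Start with $\cU=\{0\}$. While some unit vector $a\perp\cU$ satisfies $\sum_{i\text{ active}}\langle u_i,a\rangle^2>m\vartheta^2$, add $a$ to $\cU$ and update the $u_i$. For an active task, one step multiplies $\|d_i^\perp\|^2$ by
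\[
1-\langle u_i,a\rangle^2\le e^{-\langle u_i,a\rangle^2}.
\]
Consider the steps at whose start task $i$ is active. It remains active after all of them except possibly the last. Hence its contributions $\langle u_i,a\rangle^2$ add up to at most $\ln\vartheta^{-2}+1$. Each step has total contribution more than $m\vartheta^2$. So the number of steps is at most $\vartheta^{-2}(1+\ln\vartheta^{-2})\le L\sqrt N$, which proves Eq.~\eqref{eq.spread}.

In particular, $K(k+L)\le2N\delta_0^2$ and $k+1\le N$.

\medskip\noindent\textbf{Part 2: simplifying the last column.}
Define
\[
r_i'\defeq Z_id_i+R_i\sqrt{p-n_v+1}\,e_1,\qquad
r_i''\defeq\begin{cases}r_i',&i\text{ active},\\ r_i'-Z_id_i^\perp,&\text{otherwise.}\end{cases}
\]
By Lemma~\ref{le.standard}(i), w.h.p.\ $\|Z(\bar w-w_0)\|\le C\sqrt N\|\bar w-w_0\|$, and for all $i$,
\[
|\chi_i-\sqrt{p-n_v+1}|\le C\sqrt L,\qquad\|Z_id_i^\perp\|^2\le Cn_vL\|d_i^\perp\|^2 .
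\]
Since $\sum_iR_i^2\le2\hat\sigma^2$, we obtain
\begin{equation}\label{eq.labels}
\|r-r'\|\le C\delta_0\tau\sqrt N,\qquad\|r'-r''\|\le C\vartheta\hat\nu\sqrt{NL}\le C\delta_0\tau\sqrt N .
\end{equation}

\medskip\noindent\textbf{Part 3: resampling on $\cU^\perp$.}
Let $z_i\in\R^{n_v}$ be new independent standard Gaussian vectors. Define linear maps on $\cU^\perp$ by
\[
\tilde Z_i\defeq\begin{cases}Z_i|_{\cU^\perp}+(z_i-Z_iu_i)u_i^T,&i\text{ active},\\ Z_i|_{\cU^\perp},&\text{otherwise,}\end{cases}
\]
and stack them into $\tilde Z$. Let $M_1\defeq[Z|_\cU,\,-r''/\tau]$, which is a map on $\cU\times\R$. Block $i$ of $M_1$ depends only on $Z_i|_\cU$ and, if $i$ is active, on $Z_iu_i$. Hence $\tilde Z$ is standard Gaussian and independent of $M_1$.

W.h.p., $\|z_i-Z_iu_i\|^2\le Cn_vL$ for all active $i$. Then, by Eq.~\eqref{eq.spread}, every unit vector $x\in\cU^\perp$ satisfies
\[
\|(\tilde Z-Z)x\|^2=\sum_{i\text{ active}}\|z_i-Z_iu_i\|^2\langle u_i,x\rangle^2\le CNL\vartheta^2 .
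\]
Write matrices in an orthonormal basis adapted to $\R^{p+1}=(\cU\times\R)\oplus\cU^\perp$. With Eq.~\eqref{eq.labels}, we have shown that
\begin{equation}\label{eq.M0}
\|M_0-[M_1,\tilde Z]\|\le C\delta_0\sqrt N .
\end{equation}

\medskip\noindent\textbf{Part 4: the singular values of $M_1$.}
Let $M_1'\defeq[Z|_\cU,\,-r'/\tau]$, and fix a unit vector $x=(a,a_0)\in\cU\times\R$. Because $\sum_id_i=0$,
\[
\E\|M_1'x\|^2=n_v\sum_i\Big\|a-\frac{a_0d_i}\tau\Big\|^2+\frac{a_0^2N\hat\sigma^2}{\tau^2}=N\Big(\|a\|^2+\frac{a_0^2\hat\tau^2}{\tau^2}\Big)=(1\pm3\delta_0)N .
\]
As a function of $Z$, $\|M_1'x\|$ has Lipschitz constant at most $\max_i\|a-a_0d_i/\tau\|\le\sqrt K$. Apply Lemma~\ref{le.standard}(i) with $t=C\sqrt{k+L}$ at each point of the net in Lemma~\ref{le.standard}(iv). W.h.p.\ this gives $\|M_1'^TM_1'-NI\|\le C\delta_0N$. By Eq.~\eqref{eq.labels}, all singular values of $M_1$ are then $(1\pm C\delta_0)\sqrt N$.

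\medskip\noindent\textbf{Part 5: rotating the rows.}
Let $G_1\in\R^{N\times(k+1)}$ be a new independent standard Gaussian matrix. By Lemma~\ref{le.standard}(ii), w.h.p.\ its singular values are also $(1\pm C\delta_0)\sqrt N$. Take polar decompositions
\[
M_1=Q(M_1^TM_1)^{1/2},\qquad G_1=Q'(G_1^TG_1)^{1/2},
\]
where $Q,Q'$ have orthonormal columns. Choose an orthogonal matrix $O$, as a measurable function of $(M_1,G_1)$, with $OQ=Q'$. Then $\|OM_1-G_1\|\le C\delta_0\sqrt N$.

Given $(M_1,G_1)$, the matrix $O\tilde Z$ is standard Gaussian. Hence $G\defeq[G_1,O\tilde Z]$ is standard Gaussian. The matrix $M\defeq OM_0$ has the same kernel as $M_0$, and Eq.~\eqref{eq.M0} gives $\|M-G\|\le C\delta_0\sqrt N$. \qed

\section{Proof of Proposition~\ref{prop.robust}}

After multiplying $\delta$ by an absolute constant and decreasing $c$, we may assume that $\delta\sqrt N\ge C'\sqrt L$, with $C'$ as large as needed below. Recall that $\beta=\omega/\sqrt N$. In particular $\beta\omega\le\delta\omega^2\le\tau^2$.

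Let $D_t\defeq\Theta(\{F\le t\})$. A nonzero nonnegative combination of points $\Theta(w^{(j)})$ is a positive multiple of $\Theta(w)$ for some convex combination $w$ of the $w^{(j)}$. Thus $D_t$ is closed under normalized nonnegative combinations.

\medskip\noindent\textbf{Part 1: an upper bound on $F(\hat w)$.}
By Eq.~\eqref{eq.fixed} and Cauchy--Schwarz, $N\beta\le\sqrt{p\,b_F}$. Hence
\[
\frac pN\ge\frac{\omega^2}{b_F}\ge1+\frac{\tau^2}{\omega^2}\ge1+\frac\delta c,
\]
and so $\sqrt p-1>(1+3\delta)\sqrt N$.

The sublevel sets of $F$ vary continuously in the Hausdorff metric. Right continuity follows from compactness, and left continuity follows by shrinking toward the minimizer. So $\wid(D_t)$ is continuous in $t$. It equals $0$ at $t=\min F$, and its limit as $t\to\infty$ is at least $\sqrt p-1$. Choose $t_+$ such that $D\defeq D_{t_+}$ has width $(1+3\delta)\sqrt N$.

By Lemma~\ref{le.gordon}, w.h.p.
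\[
\min_{\|y\|=1}\max_{\theta\in D}y^TG\theta\ge2\delta\sqrt N .
\]
On this event the same min-max is positive for every admissible $M$. By the separation theorem, $0$ lies in the convex hull of $MD$. Hence $M\theta=0$ for some $\theta\in D$. The feasible set is therefore nonempty, and $\Theta(\hat w)\in D$.

\medskip\noindent\textbf{Part 2: $\Theta(w^\star)$ nearly maximizes a Gaussian functional on $D$.}
Let $\tilde h=(h,h_0)$ be standard Gaussian in $\R^{p+1}$. Put $u\defeq w^\star-w_0$, $\theta^\star\defeq\Theta(w^\star)$ and $\mu\defeq\max_{\theta\in D}\langle\tilde h,\theta\rangle$. By Lemmas~\ref{le.standard}(i) and~\ref{le.var} and Chebyshev's inequality, there is an event $\mathcal A$ of probability at least $1/2$ on which
\begin{gather*}
|\mu-\wid(D)|\le C,\qquad|h_0|\le C,\qquad|\phi(w^\star)-\E\phi(w^\star)|\le C\beta,\\
|\,\|u\|^2-b_F|\le C\beta\omega,\qquad|\beta\langle h,u\rangle-\omega^2|\le C\beta\omega .
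\end{gather*}
Work on $\mathcal A$. Then $(1+2\delta)\sqrt N\le\mu\le(1+4\delta)\sqrt N$, and
\begin{equation}\label{eq.star}
\langle\tilde h,\theta^\star\rangle=\frac{\langle h,u\rangle+\tau h_0}{\sqrt{\|u\|^2+\tau^2}}\ge\sqrt N-C\ge(1-\delta)\sqrt N .
\end{equation}

We next show that $\theta^\star\in D$. For either choice of $\cD$, the point $w^\star$ is the projection of $w_0+\beta h$ onto $\{F\le F(w^\star)\}$. So every $w=w_0+x$ in that set satisfies $\langle\beta h-u,x-u\rangle\le0$. Put $q\defeq\beta\langle h,u\rangle-\|u\|^2+\beta\tau h_0$. Then
\[
\beta\big(\langle h,x\rangle+\tau h_0\big)\le\langle u,x\rangle+q\le\sqrt{\|u\|^2+q^2/\tau^2}\,\sqrt{\|x\|^2+\tau^2}.
\]
We have $|q-\tau^2|\le C\beta\omega$ and $\beta\omega\le\tau^2$, so $\|u\|^2+q^2/\tau^2\le\omega^2+C\beta\omega$. It follows that
\[
\langle\tilde h,\Theta(w)\rangle\le\sqrt N+C<\mu\qquad\text{whenever }F(w)\le F(w^\star).
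\]
Thus $F(w^\star)<t_+$, and $\theta^\star\in D$.

\medskip\noindent\textbf{Part 3: all near-maximizers are close to $\theta^\star$.}
Still on $\mathcal A$, let $\theta=\Theta(w)\in D$ satisfy $\langle\tilde h,\theta\rangle\ge(1-5\delta)\sqrt N$. The normalization of $\theta+\theta^\star$ lies in $D$. By Eq.~\eqref{eq.star},
\[
\|\theta+\theta^\star\|\ge\frac{(2-6\delta)\sqrt N}{\mu}\ge2(1-7\delta).
\]
Therefore $\|\theta-\theta^\star\|^2=4-\|\theta+\theta^\star\|^2\le56\delta$.

The last coordinate of $\theta^\star$ is at least $\tau/(2\omega)$. Since $\delta\le c\tau^2/\omega^2$, that of $\theta$ is at least $\tau/(4\omega)$. The inverse of $\Theta$ is $(z,z_0)\mapsto w_0+\tau z/z_0$, which is $C\omega^2/\tau$-Lipschitz on $\{\|z\|\le1,\ z_0\ge\tau/(4\omega)\}$. So $\|w-w^\star\|\le C\omega^2\sqrt\delta/\tau$. For an absolute constant $C_1$, this gives
\begin{equation}\label{eq.good}
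|\phi(w)-\E\phi(w^\star)|<C_1\omega^2\sqrt\delta/\tau .
\end{equation}

\medskip\noindent\textbf{Part 4: the other points of $D$ are infeasible.}
Let $D'$ be the set of $\Theta(w)\in D$ for which Eq.~\eqref{eq.good} fails. It is deterministic and compact, and we may assume that it is nonempty. By Part~3, $\max_{\theta\in D'}\langle\tilde h,\theta\rangle<(1-5\delta)\sqrt N$ with probability at least $1/2$. This maximum has variance at most $1$, so $\wid(D')\le(1-5\delta)\sqrt N+2$. By Lemma~\ref{le.gordon} applied to $G^T$, w.h.p.
\[
\min_{\theta\in D'}\|G\theta\|\ge(\sqrt N-1)-\wid(D')-\delta\sqrt N>\delta\sqrt N .
\]
On this event no admissible $M$ vanishes at a point of $D'$. By Part~1, $\Theta(\hat w)\in D\setminus D'$, which is the claim. \qed

\section{Proof of Proposition~\ref{prop.tight}}

Here $\tau=1$ and $\cH=\{w:Zw=y\}$, where $Z$ and $y$ are independent and standard Gaussian. Let $k\defeq\lceil\sqrt N\rceil$. Split $w=(a,b)\in\R^k\times\R^{p-k}$ and $Z=[Z_a,Z_b]$, and define
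\[
F(w)\defeq\sqrt p\,\|b\|+N\|a\|+N^2\big(\sqrt p\,\|b\|-\sqrt N\big)_+ .
\]

We first check that $b_F\le1$. Let $(\beta,t)$ solve Eq.~\eqref{eq.fixed}. Suppose that $\{F\le t\}$ contains a point with $\|b\|\ge2\sqrt{N/p}$. Then it contains the ball $\{a=0,\ \|b\|\le2\sqrt{N/p}\}$. This gives $\Psi(N^{-1/2},t)\ge(1-o(1))\sqrt N$, contradicting $\psi(t)=0$ in Appendix~\ref{app.exist}. So the $b$-part of $w^\star$ has norm at most $2\sqrt{N/p}$.

Split $h=(h_a,h_b)$. By symmetry, the projection of $(0,\beta h_b)$ has zero $a$-part. Projections are $1$-Lipschitz, so the $a$-part of $w^\star$ has norm at most $\beta\|h_a\|$. Thus $b_F\le(k/N)(1+b_F)+4N/p$, and $b_F\le1$ for large $N$.

Given $a$, the least feasible value of $\sqrt p\,\|b\|$ is
\[
f(a)\defeq\|T(y-Z_aa)\|,\qquad T\defeq(Z_bZ_b^T/p)^{-1/2}.
\]
Let $P$ be the projection onto the range of $Z_a$. With probability tending to one, $\|T-I\|\le CN^{-3/2}$, the singular values of $Z_a$ lie in $[\sqrt N/2,2\sqrt N]$, and $3k/4\le\|Py\|^2\le2k$. Assume these bounds. By the central limit theorem, each of the next two cases has probability at least $c$.

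\emph{Case 1: $\|y\|^2\le N-k$.} Then $f(0)\le\sqrt N$. Since $f$ is $3\sqrt N$-Lipschitz and $3\sqrt N<N$, the solution has $\hat a=0$. Hence $\|\hat w_F\|\le\sqrt{N/p}=N^{-3/2}$.

\emph{Case 2: $N+k/4\le\|y\|^2\le N+k/2$.} The least squares solution $a_*$ of $Z_aa=y$ satisfies $\|a_*\|\le1$ and $f(a_*)\le\sqrt N$. So $F(\hat w_F)\le2N$. This forces $f(\hat a)\le\sqrt N+2/N$, and therefore
\[
N+1\ge\|y-Z_a\hat a\|^2\ge\|y\|^2-2\|Py\|\,\|Z_a\hat a\|\ge N+\frac k4-4\sqrt{2kN}\,\|\hat a\| .
\]
Hence $\|\hat w_F\|\ge\|\hat a\|\ge cN^{-1/4}$. \qed

\section{Proof of Theorem~\ref{th.huber}}

By Proposition~\ref{prop.reduce}, we may take
\[
\cH=\{w:\ Z(w-\bar w)=r+r'\},\qquad r_i\defeq Z_id_i,\qquad r_i'\defeq R_i\chi_ie_1 .
\]
Put $Z^+\defeq Z^T(ZZ^T)^{-1}$, $P\defeq Z^+Z$ and $v\defeq Z^+(r+r')$. Let $S\defeq\{1,\dots,s\}$, split the columns as $Z=[Z_S,Z_{S^c}]$, and put $W\defeq Z_{S^c}Z_{S^c}^T$.

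The condition $\Delta\le1$ gives $\hat\nu\le2\tau$ and $\|\bar w-w_0\|\le\tau$. The norm $\|r\|$ is $\sqrt K\tau$-Lipschitz in $Z$ and has second moment $N\hat\nu^2$. By Lemma~\ref{le.standard} and Proposition~\ref{prop.noise}, w.h.p.
\begin{equation}\label{eq.basic}
\frac p4I\preceq W\preceq ZZ^T\preceq4pI,\qquad\|r\|+\|r'\|+\|Z(\bar w-w_0)\|\le C\tau\sqrt N .
\end{equation}
Since $\wI-w_0=Z^+(r+r'+Z(\bar w-w_0))$, this proves $\|\wI-w_0\|^2\le C\tau^2N/p$.

\medskip\noindent\textbf{Part 1: the vector $v$ is spread out.}
We show that w.h.p.
\begin{equation}\label{eq.v}
\|v_{S^c}\|_\infty\le\lambda/2,\qquad\|v_S\|\le\lambda\sqrt s/2 .
\end{equation}
Given the $R_i$, the vector $r'$ depends on $Z$ only through $ZZ^T$. So $Z^+r'$ has an orthogonally invariant law in $\R^p$. The vector $r$ depends only on $Z_S$, so $(Z^+r)_{S^c}$ has an orthogonally invariant law in $\R^{p-s}$. Both have norm at most $C\tau\sqrt{N/p}$ by Eq.~\eqref{eq.basic}. By Lemma~\ref{le.standard}(iii) and a union bound, w.h.p.\ all their entries are at most $C\tau\sqrt{N\ell}/p$ in absolute value.

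It remains to bound
\[
(Z^+r)_S=Z_S^T(W+Z_SZ_S^T)^{-1}r=(I+Z_S^TW^{-1}Z_S)^{-1}Z_S^TW^{-1}r .
\]
Its norm is at most $\|Z_S^TW^{-1}r\|$. Given $Z_S$, the law of $W$ is invariant under orthogonal conjugation. Hence the component of $W^{-1}r$ orthogonal to $r$ has an invariant law in $r^\perp$. By Eq.~\eqref{eq.basic} and Lemma~\ref{le.standard}(iii), w.h.p.\ every column $z_j$ of $Z_S$ satisfies
\[
|z_j^TW^{-1}r|\le\frac4p\Big(|z_j^Tr|+C\|z_j\|\,\|r\|\sqrt{\ell/N}\Big).
\]
The variable $z_j^Tr$ is a sum over the $N$ independent rows, and its mean is $n_v\sum_i(d_i)_j=0$. By Lemma~\ref{le.standard}(v) and (i), w.h.p.\ for all $j\in S$,
\[
|z_j^Tr|\le C\big(\hat\nu\sqrt{N\ell}+\sqrt K\tau\ell\big)\le C\tau\sqrt{N\ell},\qquad\|z_j\|\le C\sqrt N .
\]
So $\|(Z^+r)_S\|\le C\tau\sqrt{sN\ell}/p$. Eq.~\eqref{eq.v} follows when $C_0$ is large.

\medskip\noindent\textbf{Part 2: reduction to a Lasso.}
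Let $\hat a$ attain the minimum that defines $F_\lambda(\hat w_{F_\lambda})$. The pair $(\hat w_{F_\lambda},\hat a)$ minimizes $\lambda\|a\|_1+\frac12\|w-a\|^2$ over $w\in\cH$ and $a\in\R^p$. Hence $\hat w_{F_\lambda}$ is the projection of $\hat a$ onto $\cH$, and $\hat a$ minimizes
\[
\lambda\|a\|_1+\tfrac12\dist(a,\cH)^2=\lambda\|a\|_1+\tfrac12\|P(a-\bar w)-v\|^2 .
\]
Since $\wI$ is the projection of $w_0$ onto $\cH$, the Pythagorean theorem gives
\begin{equation}\label{eq.pyth}
\|\hat w_{F_\lambda}-w_0\|^2-\|\wI-w_0\|^2=\|\hat w_{F_\lambda}-\wI\|^2\le\|\hat a-w_0\|^2 .
\end{equation}

We finish with the usual Lasso argument \citep{bickel}. Put $x\defeq\hat a-\bar w$. Compare $\hat a$ with $\bar w$, which is supported on $S$, and use $Pv=v$. This gives
\[
\tfrac12\|Px\|^2\le\langle v,x\rangle+\lambda\big(\|x_S\|_1-\|x_{S^c}\|_1\big).
\]
By Eq.~\eqref{eq.v},
\begin{equation}\label{eq.cone}
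\|Px\|^2+\lambda\|x_{S^c}\|_1\le3\lambda\sqrt s\,\|x\| .
\end{equation}
In particular $\|x\|_1\le4\sqrt s\,\|x\|$. The unit vectors with this property form a set of width at most $4\sqrt{2s\ln(2p)}$. Since $N\ge C_0s\ell$, Lemma~\ref{le.gordon} shows that w.h.p.\ $\|Zx'\|\ge\sqrt N/2$ for every such unit vector $x'$. Therefore
\[
\|Px\|^2\ge\frac{\|Zx\|^2}{4p}\ge\frac{N}{16p}\|x\|^2 .
\]
Eq.~\eqref{eq.cone} now gives $\|x\|\le48\lambda\sqrt s\,p/N=48A\tau\sqrt{s\ell/N}$. Substituting $\|\hat a-w_0\|^2\le2\|\bar w-w_0\|^2+2\|x\|^2$ into Eq.~\eqref{eq.pyth} completes the proof. \qed

\end{document}
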